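# Dimension Lower Bounds for Computing Robust Invariant Sets by Semi-definite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we examine how the semi-definite program of Xue and Zhan for robust invariant sets scales with the state dimension $n$. Let the safe set be the box $[-1,1]^n$, described by $x_j^2-1\le0$. For every switched polynomial system, discount factor and admissible enclosing ball, we show that the unique optimal polynomial is the constant $1/2$ whenever the sum-of-squares order is at most $n/1000$. The computed set is then empty. A non-empty output therefore requires exponential size in the standard dense formulation, even for $x\mapsto x/2$. For coordinate permutations the constant is no longer optimal at order $2n+2$. We then bound what a different objective or normalization could achieve. A sublevel set of degree $d_u$ inside the box fills at most a fraction $2^{-\lfloor n/(88d_u^2)\rfloor/2}$ of it. For scaled coordinate permutations, degree $\Theta(\sqrt n)$ is necessary and sufficient for a feasible point of the undiscounted program to cover more than half of the box. Three examples complete the paper.

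## I. Introduction

Robust invariant sets certify that a system respects its state constraints forever, whatever the disturbances do. A method for computing them is useful only if it can handle the number of state variables in the model.

Xue and Zhan [1] treat discrete-time switched polynomial systems by optimal control. They replace each polynomial $h_j$ defining the safe set by the bounded function $h_j/(1+h_j^2)$, and characterize the maximal robust invariant set through a Bellman equation with a unique bounded solution. Solving this equation on a grid has exponential cost in the dimension. To improve scalability they relax it to a semi-definite program, which minimizes the integral of a polynomial $u$ over a ball and returns the set where $u\le0$.

Their soundness theorem does not say how large this program must be before it returns anything. They also leave open the effect of the normalization of $h_j$ [1, Remark 1], and the merits of their program relative to its predecessor [2], which does not normalize [1, Section IV].

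In this paper we address these questions for the box $[-1,1]^n$ with $h_j=x_j^2-1$. The main contributions are the following.

1. **A lower bound for every system.** Up to order $n/1000$ the program returns the empty set, regardless of the dynamics, because its unique optimum is constant (Corollary 1). The range of orders in which this constant is always optimal is $\Theta(n)$ (Proposition 1).
2. **A limit on any repair.** Whatever the objective or normalization, one polynomial inequality needs degree $\Omega(\sqrt n)$ to cover more than half of the box from inside (Theorem 2). For scaled coordinate permutations, feasible points of the undiscounted program attain this degree (Theorem 3).
3. **An exponential separation.** For the same linear systems, the program without normalization returns the inscribed ball already at degree two (Example 1).

The main tool is a statement about sums of squares that involves no dynamics. If a polynomial is a low-order sum of squares on each of many well-spread, nearly central slices of a sphere, then its mean over the whole sphere is nonnegative (Lemma 3).

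### Related Work

Integral objectives are also used in the hierarchies for invariant sets in [3], [4] and for volumes in [5]. The estimates of [6], [7] bound the order of such hierarchies from above. We know of no earlier lower bound in the state dimension for the program of [1].

Stengle [8] and Baldi and Slot [9] prove degree lower bounds in fixed dimension as the required accuracy grows. Grigoriev [10] proves bounds linear in the number of variables for refuting parity constraints. The obstructions for Lyapunov functions in [11], [12] concern specially constructed systems that lack low-degree certificates. Our first bound holds for every system, including those for which the program has a quadratic feasible point with a non-empty sublevel set.

A Boolean analogue of Lemma 3 is the fact that a distribution with limited independence can avoid the all-ones vector; see [13]. The slices in Lemma 3 have measure zero, and we use a different argument. In Theorem 2, restricting a polynomial to random circles is an idea taken from Kane [14], and the count of components follows the critical point method of Milnor [15]. The threshold $\sqrt n$ parallels the approximate degree of AND [16].

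*Organization of the paper.* Section II recalls the program. Section III proves the bounds. Section IV works out three examples, and Section V concludes.

## II. Preliminaries

This section fixes the program under study and a norm used to analyze it.

### A. Problem Description

We write $\Sigma[x]$ for the sums of squares of polynomials in $x$, and $|\cdot|$ for the Euclidean norm.

**Definition 1.** A *switched polynomial system* evolves by $x^+=f_i(x,d)$ when $x\in X_i$, with disturbance $d\in D_i$. The maps $f_i$ are polynomial. The finitely many sets $X_i$ partition $\mathbb R^n$ and are given by polynomial inequalities $h_{i,j}\le0$ or $h_{i,j}<0$. The sets $D_i$ are given by polynomial inequalities $p_{i,j}\le0$. For a safe set $X=\{x: h_j(x)\le0,\ j=1,\dots,n_0\}$ with polynomial $h_j$, the *maximal robust invariant set* $\mathcal R_0$ consists of the states from which no trajectory leaves $X$.

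Let $g=R^2-|x|^2$. The ball $B=\{g\ge0\}$ is *admissible* if it contains $X$ and all one-step successors of states in $X$. For such a ball and $\alpha\in(0,1]$, the program of [1, Algorithm 2] minimizes $\int_Bu\,dx$ subject to

$$u-\alpha\,u\circ f_i+\sum_j s^{X_i}_jh_{i,j}+\sum_j s_j^{D_i}p_{i,j}-s_ig\in\Sigma[x,d]\quad\text{for all }i,\tag{1a}$$

$$(1+h_j^2)u-h_j-s_j'g\in\Sigma[x]\quad\text{for all }j.\tag{1b}$$

All multipliers are sums of squares. The *output* is $\{x\in B:u(x)\le0\}$ for an optimal $u$. This set lies in $\mathcal R_0$ for every feasible $u$ [1, Theorem 3].

**Definition 2.** Program (1) has *order* $k$ if its degree bounds ensure $\deg u+2\deg h_j\le2k$ and $\deg s_j'\le2k-2$ for all $j$. The multipliers in (1a) may have any degree.

In the standard dense formulation at order $k$, the Gram matrices of (1b) have $\binom{n+k}{k}$ rows. All statements about size refer to this formulation, and optimality always means exact optimality.

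The constant $u=1/2$ is always feasible, with zero multipliers, because $(1-\alpha)/2\ge0$ and

$$\tfrac12(1+h_j^2)-h_j=\tfrac12(h_j-1)^2.\tag{2}$$

By *the box* we mean $X=[-1,1]^n$ with $h_j=x_j^2-1$ and $n\ge2$. Our test systems on the box are the scaled coordinate permutations

$$x^+=\lambda\Pi x,\qquad 0\le\lambda\le1,\quad\Pi\text{ a permutation matrix}.\tag{3}$$

For them $\mathcal R_0=X$.

### B. Polynomials on the Sphere

Let $\mathbb S$ be the unit sphere of $\mathbb R^{n+2}$. We write $\mathbb E$ for the uniform mean on $\mathbb S$, $\|\cdot\|$ for the corresponding $L^2$ norm, and $\nabla$ for the tangential gradient. Let $\mathcal P_k$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most $k$. Let $\Sigma_k\subset\mathcal P_{2k}$ be the cone of sums of squares of elements of $\mathcal P_k$.

We use two standard facts. First, the first $n$ coordinates of a uniform point of $\mathbb S$ are uniformly distributed in the unit ball. Second, the spectrum of the spherical Laplacian gives

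$$\mathbb E|\nabla p|^2\le k(k+n)\|p\|^2\qquad(p\in\mathcal P_k).\tag{4}$$

The cone $\Sigma_k$ spans $\mathcal P_{2k}$, so we may define its base norm

$$\|q\|_*=\inf\{\mathbb Eq_1+\mathbb Eq_2:\ q=q_1-q_2,\ q_1,q_2\in\Sigma_k\}.$$

It satisfies

$$\mathbb E|q|\le\|q\|_*,\qquad \|q\|_*=\mathbb Eq\ \ (q\in\Sigma_k),\qquad\|pr\|_*\le\|p\|\,\|r\|\ \ (p,r\in\mathcal P_k).\tag{5}$$

The first two properties are immediate. For the third, use $4pr=(cp+r/c)^2-(cp-r/c)^2$ and optimize over $c>0$.

## III. Lower Bounds for Computing Robust Invariant Sets

Subsection III-A concerns the optimal solution of (1) and contains the main result. Subsection III-B concerns all feasible solutions.

### A. Optimality of the Constant Polynomial

Constraint (1b) certifies $u\ge1/2$ on the level sets $\{h_j=1\}\cap B$. We show that at low order these certificates force the mean of $u$ over $B$ to be at least $1/2$. To do so we fold the sphere onto a slice, in a way that preserves sums of squares and on average changes low-degree polynomials very little.

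Fix orthogonal unit vectors $a,v\in\mathbb R^{n+2}$ and $b\in(-1,1)$. Write $z\in\mathbb S$ as $z=sa+tv+z'$ with $z'\perp a,v$, and put $\rho=\sqrt{s^2+t^2}$. Define

$$\omega_\pm(z)=z'\pm\rho v,\qquad\Phi_\pm(z)=ba+\sqrt{1-b^2}\,\omega_\pm(z).$$

The maps $\Phi_\pm$ send $\mathbb S$ into the slice $\mathbb S\cap\{a\cdot z=b\}$. Set

$$Kq=\tfrac12\sum_\pm q\circ\Phi_\pm,\qquad\Delta(p)^2=\tfrac12\sum_\pm\|p\circ\Phi_\pm-p\|^2.$$

**Lemma 1.** The operator $K$ maps $\mathcal P_{2k}$ into itself. If $q$ agrees on the slice with an element of $\Sigma_k$, then $Kq\in\Sigma_k$. For $p\in\mathcal P_k$,

$$\|K(p^2)-p^2\|_*\le2\|p\|\Delta(p)+\Delta(p)^2.$$

*Proof.* Expand $p\circ\Phi_\pm$ in powers of $\pm\rho$. Since $\rho^2$ is a quadratic polynomial in $z$, we get $p\circ\Phi_\pm=P\pm\rho Q$ with $P\in\mathcal P_k$ and $Q\in\mathcal P_{k-1}$. Hence

$$K(p^2)=P^2+(sQ)^2+(tQ)^2\in\Sigma_k.$$

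This proves the first two claims, because $\Sigma_k$ spans $\mathcal P_{2k}$ and $Kq$ depends only on the values of $q$ on the slice. Moreover,

$$K(p^2)-p^2=2p(P-p)+\big[(P-p)^2+(sQ)^2+(tQ)^2\big].$$

The bracket lies in $\Sigma_k$ and has mean $\Delta(p)^2$. In particular $\|P-p\|\le\Delta(p)$, and (5) gives the last claim. ∎

A single fold may change a polynomial substantially, so we average over many.

**Definition 3.** Finitely many pairs $(a_j,b_j)$, with $a_j$ unit vectors, form an *$(m,\beta)$-family* if $|b_j|\le\beta/\sqrt n<1$ and there are probability weights $w_j$ such that

$$\sum_jw_j(a_j\cdot y)^2\le|y|^2/m\quad\text{for all }y.\tag{6}$$

For such a family and an order $k$, put

$$\Gamma=\sqrt{2\pi}\,\beta\Big(1-\frac{\beta^2}{n}\Big)^{-(n+3)/2},\qquad\delta=\big(\sqrt8+\sqrt\Gamma\big)\sqrt{\frac{k(k+n)}{nm}}.\tag{7}$$

For instance, $m$ orthonormal vectors satisfy (6) with equal weights.

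Choose $j$ with probability $w_j$, take $(a,b)=(a_j,b_j)$, and choose $v$ uniformly among the unit vectors orthogonal to $a$. We write $\operatorname{Av}$ for the average over these choices.

**Lemma 2.** For an $(m,\beta)$-family and $p\in\mathcal P_k$, we have $\operatorname{Av}\Delta(p)^2\le\delta^2\|p\|^2$.

*Proof.* We move from $z$ to $\omega_\pm(z)$, and from there to $\Phi_\pm(z)$.

*First move.* Fix $a$, $v$ and $z'$. Then $z$ is uniform on a circle through $\omega_\pm(z)$. Let $\psi(\theta)$ be the restriction of $p$ to this circle, with the angle measured from $\omega_\pm(z)$. The function $\psi-\psi(0)$ vanishes at $0$ and $2\pi$, so Wirtinger's inequality gives

$$\int_0^{2\pi}(\psi-\psi(0))^2\,d\theta\le4\int_0^{2\pi}\psi'^2\,d\theta.$$

Up to sign, $\psi'=v\cdot\xi$, where $\xi=(a\cdot\nabla p)z-(a\cdot z)\nabla p$. The vector $\xi$ is orthogonal to $a$, so the average of $(v\cdot\xi)^2$ over $v$ is $|\xi|^2/(n+1)$. Since $\nabla p\perp z$,

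$$|\xi|^2=(a\cdot\nabla p)^2+(a\cdot z)^2|\nabla p|^2.$$

By (6), the average of this over $j$ is at most $2|\nabla p|^2/m$. With (4) we obtain

$$\operatorname{Av}\|p\circ\omega_\pm-p\|^2\le\frac{8k(k+n)}{nm}\|p\|^2.\tag{8}$$

*Second move.* Fix $j$. For random $z$ and $v$, the law of $\omega=\omega_\pm(z)$ is invariant under orthogonal maps fixing $a$. It is therefore uniform on the equator $\mathbb S\cap a^\perp$.

A uniform point of $\mathbb S$ can be written as $a\sin\varphi+\omega\cos\varphi$. Here $\varphi$ is independent of $\omega$ and has density $Z^{-1}\cos^n\varphi$ on $[-\pi/2,\pi/2]$. From $\cos\varphi\le e^{-\varphi^2/2}$ we get $Z\le\sqrt{2\pi/n}$.

Let $\chi(\varphi)=p(a\sin\varphi+\omega\cos\varphi)$, so that $\chi'\cos\varphi=a\cdot\nabla p$. By the Cauchy–Schwarz inequality,

$$\big(\chi(\arcsin b)-\chi(0)\big)^2\le I\int_{-\pi/2}^{\pi/2}(a\cdot\nabla p)^2\cos^n\varphi\,d\varphi,$$

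where

$$I=\int_0^{\arcsin|b|}\cos^{-n-2}\varphi\,d\varphi=\int_0^{|b|}(1-y^2)^{-(n+3)/2}\,dy.$$

The average of the right-hand side over $\omega$ is $IZ\,\mathbb E(a\cdot\nabla p)^2$, and $IZ\le\Gamma/n$. Averaging over $j$ and using (6) and (4), we obtain

$$\operatorname{Av}\|p\circ\Phi_\pm-p\circ\omega_\pm\|^2\le\frac{\Gamma k(k+n)}{nm}\|p\|^2.\tag{9}$$

Minkowski's inequality combines (8) and (9) into the claim. ∎

**Lemma 3.** Let $(a_j,b_j)$ be an $(m,\beta)$-family with $\delta\le1/5$. Suppose that, for each $j$, the function $q\in\mathcal P_{2k}$ agrees on $\mathbb S\cap\{a_j\cdot z=b_j\}$ with an element of $\Sigma_k$. Then $\mathbb Eq\ge\frac19\mathbb E|q|$.

*Proof.* Lemmas 1 and 2 give

$$\operatorname{Av}\|K(p^2)-p^2\|_*\le(2\delta+\delta^2)\|p\|^2\le\tfrac{11}{25}\|p\|^2.$$

Write $q=\sum_i\pm p_i^2$ with $\sum_i\|p_i\|^2$ arbitrarily close to $\|q\|_*$. The triangle inequality yields $\operatorname{Av}\|Kq-q\|_*\le\frac{11}{25}\|q\|_*$.

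Each $Kq$ lies in $\Sigma_k$ by Lemma 1, so (5) gives

$$\mathbb Eq\ge\mathbb E(Kq)-\|Kq-q\|_*=\|Kq\|_*-\|Kq-q\|_*\ge\|q\|_*-2\|Kq-q\|_*.$$

Averaging, we find $\mathbb Eq\ge\frac3{25}\|q\|_*\ge\frac19\mathbb E|q|$. ∎

We now return to program (1).

**Theorem 1.** Let $(a_j,b_j)_{j\in J}$ be an $(m,\beta)$-family with $a_j\in\mathbb R^n$ and $J\subseteq\{1,\dots,n_0\}$. Suppose that $h_j=1$ on the hyperplane $\{a_j\cdot x=Rb_j\}$ for each $j\in J$. If the order $k$ satisfies $\delta\le1/5$, then for every system and every $\alpha\in(0,1]$, each feasible $u$ satisfies

$$\int_B\big(u-\tfrac12\big)\,dx\ge\frac19\int_B\big|u-\tfrac12\big|\,dx.\tag{10}$$

Consequently $u=1/2$ is the unique optimal polynomial, and the output is empty.

*Proof.* For $z\in\mathbb S$ put $x=R(z_1,\dots,z_n)$ and $q(z)=2u(x)-1$. Extend each $a_j$ by two zeros. On $\mathbb S$ we have $g(x)=R^2(z_{n+1}^2+z_{n+2}^2)$.

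Let $\sigma_j$ be the sum of squares in (1b), which has degree at most $2k$. On the slice $a_j\cdot z=b_j$ we have $h_j=1$, so (1b) reads

$$q=\sigma_j+R^2s_j'\,(z_{n+1}^2+z_{n+2}^2).$$

The right-hand side belongs to $\Sigma_k$. Since $x$ is uniform in $B$ when $z$ is uniform on $\mathbb S$, Lemma 3 gives (10). The constant $1/2$ is feasible by (2), and (10) shows that every other feasible polynomial has a larger integral. ∎

**Corollary 1.** Let $X$ be the box. For every system, every $\alpha\in(0,1]$ and every admissible ball, program (1) of order $k\le n/1000$ has the unique optimal polynomial $1/2$ and returns the empty set. A non-empty output requires Gram matrices with $2^{\Omega(n)}$ rows.

*Proof.* Since $B\supseteq X$, we have $R\ge\sqrt n$. Take $a_j=e_j$ and $b_j=\sqrt2/R$, so that $m=n$ and $\beta=\sqrt2$. We may assume $n\ge1000$. Then

$$\Gamma\le2\sqrt\pi\,e^{(n+3)/(n-2)}<9.7,\qquad\delta^2\le36\,\frac{k(k+n)}{n^2}<\frac1{25},$$

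and Theorem 1 applies. For $k>n/1000$ we have $\binom{n+k}k\ge(1+n/k)^k\ge1001^{n/1000}$. ∎

The same computation with $\beta=2$ treats the description $\pm x_j-1\le0$, for $k\le n/2500$. The constant polynomial is not always optimal beyond a linear range of orders.

**Proposition 1.** For the box, system (3) with $\lambda=1$, and $\alpha=1$, the constant $1/2$ is not optimal at order $2n+2$ when $\deg u\le4n$ is allowed.

*Proof.* Let $u=\frac12-\varepsilon\prod_i(x_i^2-2)^2$ with $\varepsilon>0$. Its integral is smaller than that of $1/2$. It is invariant under permutations, so (1a) holds. By (2),

$$(1+h_j^2)u-h_j=(x_j^2-2)^2\big(\tfrac12-\varepsilon G_j\big),\qquad G_j=(1+h_j^2)\prod_{i\ne j}(x_i^2-2)^2.$$

Here $\deg G_j=4n$. It suffices to show that $1$ is an interior point of the cone $\mathcal Q=\{\sigma+sg:\sigma,s\in\Sigma[x],\ \deg\sigma,\deg(sg)\le4n\}$, since (1b) then holds for small $\varepsilon$.

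For a monomial $M$ of degree $e\le2n$, telescoping with $R^2-x_i^2=g+\sum_{l\ne i}x_l^2$ gives $R^{2e}-M^2\in\mathcal Q$. Add two such elements and the square $(M\pm M')^2$. This gives $c\pm2MM'\in\mathcal Q$ for a constant $c>0$. Every monomial of degree at most $4n$ is such a product $MM'$, which proves the claim. ∎

**Remark 1.** Lemma 3 also applies to the upper bounds of Lasserre and Emin for the measure of a union [5, (3.8) with $f=1$], without their Stokes constraints. Take the uniform probability measure on the unit ball and the $n$ slabs $\{\eta^2-x_j^2\ge0,\ 1-|x|^2\ge0\}$. For any feasible majorant $w$, the function $w-1$ satisfies the hypothesis of Lemma 3 with $b_j=0$. The upper bound therefore equals $1$ up to order $n/1000$, although the true measure tends to $0$ with $\eta$.

### B. Volume of Feasible Sets

Theorem 1 depends on the objective and on the position of the level sets $\{h_j=1\}$. One may try to avoid it by changing the objective, rescaling the $h_j$, or normalizing them differently. We now bound what any such change can achieve.

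**Lemma 4.** Let $F$ be a polynomial of degree at most $d_u\ge1$ in $c_i=\cos t_i$ and $s_i=\sin t_i$, $i=1,\dots,m$. Then $\{F<0\}$ has at most $(2d_u)^m$ connected components on the torus.

*Proof.* Take finitely many components. On the boundary of each, $F$ vanishes. Add to $F$ a small generic linear function of the $c_i$ and $s_i$. The result $\tilde F$ is a Morse function on the torus and has a local minimum inside each chosen component. Its critical points are nonsingular solutions of

$$c_i^2+s_i^2=1,\qquad c_i\partial_{s_i}\tilde F-s_i\partial_{c_i}\tilde F=0\qquad(i=1,\dots,m).$$

By Bézout's theorem there are at most $2^md_u^m$ of them. ∎

**Theorem 2.** Let $n\ge2$, $X=[-1,1]^n\subseteq B$, and let $u$ be any polynomial of degree at most $d_u\ge1$ with $\{x\in B:u\le0\}\subseteq X$. Then

$$\frac{\operatorname{vol}\{x\in B:u(x)\le0\}}{\operatorname{vol}X}\le2^{-\frac12\lfloor n/(88d_u^2)\rfloor}.$$

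In particular, covering more than half of $X$ requires $d_u>\sqrt{n/176}$.

*Proof.* We have $u>0$ on $B\setminus X$. Hence the zero set of $u$ is null, and $u\ge0$ on $\partial X$ by continuity. It suffices to bound $\mu=2^{-n}\operatorname{vol}\{x\in X:u<0\}$, assuming only that $u\ge0$ on $\partial X$.

Put $b=88d_u^2$ and $m=\lfloor n/b\rfloor$, and assume $m\ge1$. Fixing surplus coordinates and using Fubini's theorem, we may take $n=mb$. Divide the coordinates into $m$ blocks of size $b$, and let $i(j)$ be the block containing $j$.

*A random torus.* Take $n$ independent uniform points on the unit sphere of $\mathbb R^3$. Let $(\rho_j,\theta_j)$ be the polar coordinates of their horizontal projections. Put $\kappa^2=1+1/(2b)$ and

$$x_j(t)=\kappa\rho_j\cos(\theta_j+t_{i(j)}),\qquad t\in(\mathbb R/2\pi\mathbb Z)^m.$$

A coordinate of a uniform point on that sphere is uniform on $[-1,1]$. Hence $x(t)$ is uniform on $\kappa X$ for each fixed $t$. The set

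$$A=\{t:x(t)\in\operatorname{int}X,\ u(x(t))<0\}$$

therefore has expected normalized measure $\kappa^{-n}\mu$. Because $u\ge0$ on $\partial X$, the set $A$ is open and closed in $\{t:u(x(t))<0\}$. By Lemma 4 it has at most $(2d_u)^m$ components.

*Cells.* Cut the $i$-th circle at every $t_i$ for which $|x_j(t)|=1$ for some $j$ in block $i$. Products of the resulting arcs form cells, and each component of $A$ lies in one cell. Let $G_i$ be the sum of the squared normalized lengths of the arcs of circle $i$, with $G_i=1$ if there is no cut. By the Cauchy–Schwarz inequality, $A$ has measure at most

$$\Big((2d_u)^m\prod_iG_i\Big)^{1/2}.\tag{11}$$

The number $G_i$ is the probability that two independent uniform points of the circle lie in the same arc. Their angular distance is $\pi y$, with $y$ uniform on $[0,1]$. Cuts come in antipodal pairs, so any cut in the shorter arc between the two points separates them.

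Coordinate $j$ produces cuts when $\kappa\rho_j\ge1$, which has probability $p=\sqrt{1-\kappa^{-2}}=(2b+1)^{-1/2}$. Given this event, it cuts the shorter arc with probability at least $y$, since $\theta_j$ is uniform. The expectation of $G_i$ is thus at most

$$\int_0^1(1-py)^b\,dy\le\frac1{p(b+1)}\le\sqrt{2/b}.$$

The $G_i$ are independent and $\kappa^{2b}\le\sqrt e$. Taking expectations in (11) and using Jensen's inequality, we get

$$\mu^2\le\big(\sqrt e\cdot2d_u\sqrt{2/b}\big)^m=(e/11)^{m/2}\le2^{-m}.\qquad∎$$

Feasible points of (1) come close to this bound.

**Theorem 3.** Consider the box, system (3), $\alpha=1$ and any admissible ball. For every integer $\ell\ge1$, program (1) has feasible polynomials, with zero multipliers, whose zero sublevel sets cover at least the following fractions of $\mathcal R_0=X$:

(a) $1-46n/\ell^2$, with $\deg u=6\ell-4$;

(b) $\exp\big(-n\log^2(32n\ell^2)/(8\ell^2)\big)$, with $\deg u=2\ell+2$.

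*Proof.* Let $W$ be an even polynomial with $0\le W\le1$ on $[-1,1]$ and $W\ge1$ elsewhere. Put

$$T(y)=\int_0^y2sW(s)\,ds,\qquad\tau=T(1),\qquad u(x)=\sum_jT(x_j)-\tau/2.\tag{12}$$

We first check feasibility, using that nonnegative univariate polynomials are sums of squares. The function $T$ is even, nonnegative and nondecreasing in $|y|$. Hence $u(x)-u(\lambda\Pi x)=\sum_j\big(T(x_j)-T(\lambda x_j)\big)$ is a sum of squares, which is (1a).

With $h=y^2-1$, the bounds on $W$ give $T\ge\max(0,\tau+h)$. Since $h\ge-1$,

$$T-\frac\tau2\ge\max\Big(-\frac\tau2,\ \frac\tau2+h\Big)\ge\max\Big(\frac h2,\ h\Big)\ge\frac h{1+h^2}.$$

So $(1+h_j^2)(T(x_j)-\tau/2)-h_j$ is a sum of squares. Adding $(1+h_j^2)\sum_{i\ne j}T(x_i)$ gives (1b).

(a) Take $W=(U/\ell)^6$, where $U(\cos\theta)=\sin\ell\theta/\sin\theta$ is the Chebyshev polynomial of the second kind. For $s\in[0,1]$ put $r=1-s^2$. Then $W\le\min(1,(\ell^2r)^{-3})$. If $r\le\ell^{-2}$, then $\theta\le\pi/(2\ell)$ and so $W\ge(2/\pi)^6$. Therefore $\tau\ge(2/\pi)^6\ell^{-2}$, and

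$$\int_0^1T\,dy=\int_0^1(1-s)\,2sW\,ds\le\int_0^\infty r\min\big(1,(\ell^2r)^{-3}\big)\,dr=\frac3{2\ell^4}.$$

By the first moment bound, $u>0$ on at most a fraction $3(\pi/2)^6n/\ell^2<46n/\ell^2$ of $X$.

(b) Let $\gamma=\log(32n\ell^2)/(2\ell)$ and take $W(s)=C_\ell(s\cosh\gamma)^2/\cosh^2(\ell\gamma)$, where $C_\ell$ is the Chebyshev polynomial of the first kind. For $|y|\le1/\cosh\gamma$ we have $T(y)\le\cosh^{-2}(\ell\gamma)\le1/(8n\ell^2)$.

The polynomial $r\mapsto W(\sqrt r)$ has degree $\ell$, is bounded by $1$ on $[0,1]$, and equals $1$ at $r=1$. Markov's derivative inequality bounds its slope there by $2\ell^2$, so its integral $\tau$ is at least $1/(4\ell^2)$. Hence $u\le0$ on $X/\cosh\gamma$. This set has relative volume $\cosh^{-n}\gamma\ge e^{-n\gamma^2/2}$. ∎

For the systems (3), the least degree of a feasible point covering more than half of $\mathcal R_0$ is thus $\Theta(\sqrt n)$. This corresponds to dense size $2^{\Theta(\sqrt n\log n)}$. For $4\le d_u\le\sqrt{n/88}$, part (b) shows that the exponent in Theorem 2 is sharp up to a factor $O(\log^2n)$.

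## IV. Examples

The following examples are solved exactly. They compare the two formulations, exhibit an empty output in low dimension, and treat a ball as the safe set.

**Example 1.** Consider the box and system (3), for instance $x^+=x/2$, with $\alpha=1$. Taking $W=1$ in (12) shows that $|x|^2-\frac12$ is feasible at order $3$. By Theorem 3, order $O(\sqrt n)$ admits feasible points covering 99% of $\mathcal R_0$. Nevertheless the output is empty up to order $n/1000$.

Now drop the normalization, as in [2], so that (1b) becomes $u-h_j-s_j'g\in\Sigma[x]$. Let $\deg u\le2$. The polynomial $|x|^2-1$ is feasible. The mean over $B$ of any quadratic $u$ equals

$$\frac2{n+2}u(0)+\frac1{2(n+2)}\sum_{j,\pm}u(\pm Re_j).$$

Feasibility gives $u(0)\ge-1$ and $u(\pm Re_j)\ge R^2-1$. The polynomial $|x|^2-1$ attains all these bounds, so every optimal $u$ attains them too.

For an optimal $u$, the quadratic $u-h_j$ is nonnegative on $B$ and vanishes at $0$ and $Re_j$. It is therefore a positive semidefinite form not involving $x_j$. This holds for all $j$, so $u=|x|^2-1$. The unnormalized program thus returns the inscribed ball using matrices with $n+1$ rows, whereas (1) needs $2^{\Omega(n)}$ rows to return a single point.

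**Example 2.** The constant $1/1000$ is conservative. For the box with any $n\ge5$, any system, any $\alpha\in(0,1]$ and any multiplier degrees, the output of (1) is empty if $\deg u\le5$.

To see this, let $u$ be feasible and suppose $q=u-\frac12$ has nonpositive mean on $B$. We show that $q=0$. By (1b), $q\ge0$ on $Y=\{x\in B:x_j^2=2\text{ for some }j\}$. Averaging $q$ over signed permutations gives

$$\bar q=c_0+c_1S+c_2S^2+c_3H,\qquad S=|x|^2,\quad H=\sum_jx_j^4.$$

For each $S\in[2,R^2]$, the set $Y$ contains points with $H=H_-(S)=4+(S-2)^2/(n-1)$ and points with $H=H_+(S)=4+(S-2)^2$. Writing $\langle\cdot\rangle$ for means on $B$, we have

$$\langle S\rangle=\frac{nR^2}{n+2},\qquad\langle S^2\rangle=\frac{nR^4}{n+4},\qquad\langle H\rangle=\frac{3\langle S^2\rangle}{n+2}.$$

Since $H_+\ge S^2/2$, we get $\langle H\rangle<\langle H_+\rangle$. The inequality $\langle H_-\rangle<\langle H\rangle$ is equivalent to $4n-4\langle S\rangle<(2n-5)\langle S^2\rangle/(n+2)$. As $R^2\ge n$, it follows from $8(n+4)<n^2(2n-5)$, which holds for $n\ge5$.

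The moments $\langle S\rangle$ and $\langle S^2\rangle$ are matched by a distribution with positive weights on the two points $S_0=nR^2/(n+4)>2$ and $R^2$. Hence $\langle\bar q\rangle$ is a combination, with strictly positive weights, of the four values of $\bar q$ at $S\in\{S_0,R^2\}$ and $H=H_\pm(S)$. These values are nonnegative, so all four vanish.

It follows that $c_3=0$. The remaining quadratic in $S$ is nonnegative on $[2,R^2]$ and vanishes both at the interior point $S_0$ and at $R^2$, so $\bar q=0$. Then $q$ vanishes on $Y$, hence on $2n>5$ hyperplanes, and $q=0$.

**Example 3.** Let $n\ge3$, let $X$ be the unit ball with $h=|x|^2-1$, and consider

$$x^+=d\,Ax,\qquad Ax=2(0,x_1,\dots,x_{n-1}),\qquad d^2-1\le0,$$

with $\alpha=1$. Every trajectory reaches $0$ in $n$ steps, and every admissible ball has $R\ge2$.

The quadratic $\sum_i4^{n-i}x_i^2-\frac12$ is feasible and negative at the origin. For (1a), use the multiplier $s^D=\sum_{i<n}4^{n-i}x_i^2$. For (1b), use

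$$(1+h^2)\big(|x|^2-\tfrac12\big)-h=|x|^2\big(h^2-\tfrac h2+\tfrac12\big).$$

Yet the output is empty whenever $\deg u<2^{n-2}$, for any multiplier degrees.

Indeed, let $x\in B$ with $|x_1|\ge2^{1-n}R$. Then $|A^{n-1}x|\ge R$, so there is a first $t\ge1$ with $|A^tx|\ge\sqrt2$. Apply $d=1$ for $t-1$ steps and then $d=\sqrt2/|A^tx|$. The trajectory stays in $B$ and ends on $\{h=1\}$. Hence $u(x)\ge1/2$ for every feasible $u$.

The mean of $u-\frac12$ on the section $B\cap\{x_1=Rs\}$ is a polynomial in $s$ of degree at most $\deg u$. The variable $s$ has density proportional to $(1-s^2)^{(n-1)/2}$. Apply the Gauss rule for this weight with $L=2^{n-2}$ nodes, which are the zeros of the Gegenbauer polynomial $C_L^{(\nu)}$ with $\nu=n/2$. The function $y(\theta)=\sin^\nu\theta\,C_L^{(\nu)}(\cos\theta)$ satisfies [17, Section 4.7]

$$y''+\big((L+\nu)^2-\nu(\nu-1)/\sin^2\theta\big)y=0,\qquad y'(\pi/2)=0.$$

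Sturm comparison with $\cos((L+\nu)(\theta-\pi/2))$ shows that every node satisfies

$$|s|\ge\sin\frac{\pi}{2(L+\nu)}\ge\frac1{L+\nu}\ge2^{1-n}.$$

Thus $\int_B(u-\frac12)\ge0$. Equality forces $u-\frac12$ to vanish on $L>\deg u$ hyperplanes, so the constant $1/2$ is the unique optimum.

## V. Conclusion and Future Work

For the box, the semi-definite program of [1] returns the empty set for every system until its order is linear in the dimension. In dense form it therefore has exponential size, as the grid does. No other objective or normalization can cover more than half of the box with a single polynomial of degree $o(\sqrt n)$.

Two questions remain open. Proposition 1 shows that the constant can stop being optimal at linear order, but we have not determined the order at which the output first becomes non-empty. We also do not know whether Corollary 1 holds with a linear bound on $\deg u$ alone and unrestricted multipliers in (1b). Example 2 establishes emptiness with unrestricted multipliers only through degree five.
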